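\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amssymb}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\cale}{{\cal E}}
\newcommand{\calx}{{\cal X}}
\newcommand{\vth}{\vartheta}
\newcommand{\ol}{\overline}
\newcommand{\halmos}{\quad\hfill\mbox{$\Box$}}
\begin{document}

{\huge Minimax bounds for arbitrary loss functions\\[1mm] in the limit experiment for a discontinuous signal}
\vskip0.5cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract: } When the period of a discontinuous signal in the drift of a diffusion is estimated, and in many other change-point problems, the limit experiment has likelihood ratios $\exp\{W(h)-\frac12|h|\}$. H\"opfner and Kutoyants pointed out that there is no way of relating the minimax bounds which belong to different loss functions in this experiment. We provide one. For every symmetric monotone loss, the minimax risk equals, up to an absolute factor, the integral over $r>0$ of an explicit two-point risk for the pair $\{0,r\}$.

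It follows that no estimator stays within a constant factor of the minimax risk for all losses. For every set of integer precision levels we find the order of the factor which is lost. The lightest tail that an estimation error can have is $\frac2\pi e^{-x/4}$, and an explicit estimator attains it. If $W$ is replaced by fractional Brownian motion of index $H$, simultaneous optimality costs a factor $x^{\min(H,1-H)}$ at precision $x$. The cost is thus largest for jumps, and vanishes only in the Gaussian shift case $H=1$.\\
{\bf MSC: \quad 62 F 12 , 62 C 20 , 62 M 05}
\vskip0.4cm

Suppose that we observe on $[0,n]$ a solution of
\begin{equation}\label{sde}
d\xi_t \;=\; \left[\,S_0(t/\vth)+b(\xi_t)\,\right]dt \;+\; \sigma(\xi_t)\,dW_t\;,
\end{equation}
where the $1$-periodic function $S_0$ is known and the period $\vth$ is not. H\"opfner and Kutoyants [HK~10b] found the limits of the local models at $\vth$. For smooth $S_0$ the limit is a Gaussian shift. There, by Anderson's lemma, a single estimator is minimax for every symmetric monotone loss, and the minimax risk is a Gaussian integral of the loss. If $S_0$ has jumps, the local scale is $n^{-2}$ and the limit has likelihood ratios
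\begin{equation}\label{IH}
\exp\{\,W(h)-\tfrac12|h|\,\}\;,\quad h\in\bbr\;,
\end{equation}
with two-sided Brownian motion $W$. This experiment of Ibragimov and Khasminskii [IH~81, chapter~VII] also governs small changes in a sequence of independent observations [Y~87] and thresholds in the drift of ergodic diffusions [K~04, section~3.4].

Explicit knowledge about (\ref{IH}) centres on squared loss. Pitman's estimator is minimax with risk $16\,\zeta(3)$, whereas the maximum likelihood estimator has risk $26$ ([G~79], [IH~81], [RS~95]). For further moments of Pitman's estimator see [NKL~14], and for error probabilities and confidence sets in change-point models see [S~88], [HR~95], [VFLR~20]. Every other loss calls for its own generalized Bayes estimator, whose risk is the mean of a minimized functional of the Brownian path. Both [HK~10a] and [HK~10b] single out the absence of any means to compare these risks as a basic gap in the theory.

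The general methods of which we are aware do not close the gap. Two-point bounds ([L~73]; for general losses [M~24]) use one pair of parameters. Bounds of Ziv--Zakai type ([ZZ~69], [BSEV~97]) treat each error probability separately and then integrate. Large deviation theory ([PS~98], [H~02]) works on the logarithmic scale. Hayashi [H~02] showed that on this scale point estimation can be harder than interval estimation in non-regular models, but his two bounds agree when the R\'enyi divergences are symmetric, as they are in (\ref{IH}). Whether one estimator can serve all confidence levels is also a theme in the estimation of a mean [DLLO~16].

Two examples show the difficulty. Under the loss $e^{x/4}-1$ every two-point subproblem of (\ref{IH}) has Bayes risk at most $1$, and yet the minimax risk will turn out to be infinite. Under the loss $x^p$, integrating the best error probabilities level by level misses the minimax risk by a factor of order $\sqrt p$. The reason is that large errors come from likelihoods with two distant peaks. If the peaks are less than $2x$ apart, an estimator which aims at precision $x$ should lie between them. If they are further apart, it should give up one of them. Hence different precision levels compete for the same observations, and many distances between peaks contribute to one risk.

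In theorem 1.1 we show that these contributions add up: the minimax risk has the order of the integral of the two-point risks over all distances, uniformly in the loss. Theorem 1.2 measures the conflict between precision levels, and theorem 1.3 gives the best compromise with its exact constant. Theorem 1.4 connects the jump case with the smooth case through the fractional experiments. Corollary 1.5 carries the results back to (\ref{sde}).

\section*{1. Main results}

We embed (\ref{IH}) into a family. Fix $0<H<1$ and put $g(u)=|u|^{2H}$. Let $B$ be two-sided fractional Brownian motion, with $B(0)=0$ and $E(B(u)-B(v))^2=g(u-v)$. Write $X$ for the canonical process on $C(\bbr)$, and $P_h$ for the law of
$$
u\;\mapsto\;B(u)-\tfrac12\,g(u-h)+\tfrac12\,g(h)\;.
$$
The Cameron--Martin formula gives $dP_h/dP_0=e^{X(h)}$. Put $\cale_H=\{P_h:h\in\bbr\}$. Then $\cale_{1/2}$ is the experiment (\ref{IH}), and $H=1$ would give the Gaussian shift. The other indices belong to singularities of cusp type, see [DKKN~18].

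A {\it loss function} is a nondecreasing left-continuous function $\ell:\bbr\to[0,\infty)$ which vanishes on $(-\infty,0]$; we specify it by its values on $(0,\infty)$. An error $y$ costs $\ell(|y|)=\ell(y)+\ell(-y)$. Estimators may be randomized, and no invariance is required of them. Put
$$
R(\ell)=\inf_T\,\sup_h\,E_h\,\ell(|T-h|)\;,\qquad
\tau_T(x)=\sup_h\,P_h(|T-h|>x)\;,\qquad
\beta(x)=\inf_T\,\tau_T(x)\;.
$$
Thus $\beta(x)=R(1_{(x,\infty)})$ is the smallest error probability at precision $x$. Throughout, $Z$ is standard normal, $\ol\Phi(z)=P(Z>z)$, and $\varphi_v$ is the centred normal density with variance $v$. The positive constants $c,C$, and those implied by $\asymp$, depend on $H$ only. For $H=\frac12$ they are absolute.

For $r>0$ and $s\in\bbr$ define
\begin{equation}\label{psi}
\mu_\ell(r,s)=\inf_{0\le a\le r}\left\{e^{-s/2}\ell(a)+e^{s/2}\ell(r-a)\right\}\;,\qquad
\psi_\ell(r)=e^{-g(r)/8}\,E\,\mu_\ell(r,r^HZ)\;.
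\end{equation}
The number $\psi_\ell(r)$ is the least possible sum of the risks at $0$ and at $r$. With $\ell$ we also associate the estimator
\begin{equation}\label{Tl}
T_\ell=\sup\{a:A_+(a)>A_-(a)\}\;,\qquad A_\pm(a)=\sup_{y>0}\;e^{X(a\pm y)}\,\ell(y)\;.
\end{equation}
It balances the largest product of likelihood and loss on its right against that on its left. It is in the tradition of estimators built from pairwise tests ([L~73], [B~83]) and of large deviation minimax rules [PS~98].

{\bf 1.1 Theorem : } Let $H=\frac12$ and $\Psi(\ell)=\int_0^\infty\psi_\ell(r)\,dr$. There is an absolute constant $c>0$ such that for every loss function
$$
c\,\Psi(\ell)\;\le\;R(\ell)\;\le\;\Psi(\ell)\;.
$$
If $0<\Psi(\ell)<\infty$, then $T_\ell$ is well defined and has constant risk not exceeding $\Psi(\ell)$.

The ratio of any two minimax bounds is therefore given, up to an absolute factor, by the ratio of two explicit Gaussian integrals. We have not tried to optimize the factor. For $\ell=1_{(x,\infty)}$ we have $\psi_\ell(r)=2\,\ol\Phi(\sqrt r/2)\,1_{\{r>2x\}}$, whence
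\begin{equation}\label{beta}
\beta(x)\;\asymp\;(1+x)^{-1/2}\,e^{-x/4}\;,\qquad x\ge0\;.
\end{equation}
Theorem 1.1 is proved at the end of section 2. The next result says for which sets of levels one estimator can attain (\ref{beta}).

{\bf 1.2 Theorem : } Let $H=\frac12$. For a nonempty set $\calx$ of positive integers put
$$
N(\calx)\;=\;\sup_{k\ge1}\;\#\{x\in\calx:\;k^2\le x<(k+1)^2\}\;\in\;[1,\infty]\;.
$$
Then, with absolute constants,
$$
\inf_T\;\sup_{x\in\calx}\;\frac{\tau_T(x)}{\beta(x)}\;\asymp\;N(\calx)\;.
$$

So one estimator is optimal up to a constant at all the levels $1,4,9,\ldots$, while the levels $1,2,\ldots,m$ cost a factor $\sqrt m$. In particular Anderson's lemma has no analogue in (\ref{IH}), even if a constant factor in the risk is conceded. The best remaining compromise is
\begin{equation}\label{Tstar}
T^*\;=\;2\,\log\frac{M_+}{M_-}\;,\qquad M_\pm=\int_\bbr e^{X(u)\pm u/4}\,du\;,
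\end{equation}
which minimizes $a\mapsto\int\cosh((u-a)/4)\,e^{X(u)}du$.

{\bf 1.3 Theorem : } Let $H=\frac12$.

a) Every estimator $T$ satisfies
$$
\limsup_{x\to\infty}\;e^{x/4}\,\tau_T(x)\;\ge\;\frac2\pi\;=\;\lim_{x\to\infty}\;e^{x/4}\,\tau_{T^*}(x)\;.
$$
b) For $\ell_\alpha(x)=e^{\alpha x}-1$, both $R(\ell_\alpha)$ and the risk of $T^*$ are asymptotic to $\frac{2}{\pi(1-4\alpha)}$ as $\alpha\uparrow\frac14$.

c) For every loss function of the form $\ell(x)=\int x^p\,\nu(dp)$, with $\nu$ a measure on $(0,\infty)$, we have with absolute constants
$$
R(\ell)\;\asymp\;\sup_hE_h\,\ell(|T^*-h|)\;\asymp\;\int4^p\,\Gamma(p+1)\,\nu(dp)\;.
$$

Neither of the two classical estimators comes close to this. The known law of the maximum likelihood estimator [Y~87] has tail $e^{-x/8+o(x)}$, and Pitman's estimator does no better (remark 3.6). Theorems 1.2 and 1.3 are proved in section 3. Together with theorem 1.1 and (\ref{twopoint}) below, part a) gives for all loss functions
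$$
c\int_0^\infty\frac{\ell(x)\,e^{-x/4}}{\sqrt{1+x}}\,dx\;\le\;R(\ell)\;\le\;C\int_0^\infty\ell(x)\,e^{-x/4}\,dx\;.
$$
The left side has the right order for indicator losses, and the right side for power losses.

For general $H$ put
$$
\gamma(x)=\tfrac18\,g(2x)\;,\qquad G(x)=\int_x^\infty e^{-\gamma(y)}\,dy\;.
$$
Here $e^{-\gamma(y)}$ is the Hellinger affinity of $P_{-y}$ and $P_y$.

{\bf 1.4 Theorem : } Let $0<H<1$.

a) We have $\beta(x)\asymp x^{-\min(H,1-H)}\,G(x)$ for $x\ge1$.

b) The estimator $T_\ell$ with $\ell=e^{\gamma}$ satisfies $\tau_{T_\ell}(x)\le C\,G(x)$ for all $x\ge1$.

c) Every estimator $T$ satisfies $\limsup_{x\to\infty}\tau_T(x)/G(x)\ge c$.

Simultaneous optimality thus has the price $x^{\min(H,1-H)}$. For $H=1$ the price is $1$, and $G$ is proportional to the Gaussian tail. Part a) also shows that the formula of theorem 1.1 does not persist for $H>\frac12$.

Finally we return to (\ref{sde}), under the hypotheses of [HK~10b, theorem 1.2]. The function $S_0$ has finitely many jumps per period, at least one, and is Lipschitz between them. The coefficients $b,\sigma$ are Lipschitz, and $\sigma$ is bounded above and away from $0$. For each value of the period, the chain $(\xi_{k\vth})_k$ is positive Harris recurrent. Fix $\vth$. The cited theorem provides a constant $J>0$ with the following property. If $P_{n,h}$ is the law of $(\xi_t)_{t\le n}$ for the period $\vth+h/(Jn^2)$, then the finite-dimensional distributions of $(dP_{n,h}/dP_{n,0})_h$ under $P_{n,0}$ converge to those of (\ref{IH}). For an estimator $\widehat\vth_n$ write $T_n=Jn^2(\widehat\vth_n-\vth)$.

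{\bf 1.5 Corollary : } Under these hypotheses the following holds, with $R$ referring to $H=\frac12$.

a) For every bounded continuous loss function,
$$
\lim_{K\to\infty}\;\lim_{n\to\infty}\;\inf_{\widehat\vth_n}\;\sup_{|h|\le K}\;E_{n,h}\,\ell(|T_n-h|)\;=\;R(\ell)\;.
$$
If such functions $\ell_j$ increase to an arbitrary loss function $\ell$, then $R(\ell_j)\uparrow R(\ell)$.

b) Let $F$ be a law on $\bbr$. There is an estimator sequence for which $T_n-h$ converges in law to $F$ under $P_{n,h}$, for all $h$, if and only if some estimator in $\cale_{1/2}$ has error law $F$ under all $P_h$.

Hence theorem 1.1 gives the local asymptotic minimax bounds for the period, and theorems 1.2 and 1.3 describe the limit laws of regular estimators. The assertion is local: the sequences in b) may depend on the reference point $\vth$. Theorem 1.4 and the corollary are proved in section 4.

\section*{2. Proofs: two general bounds, application to arbitrary losses}

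In lemmas 2.1--2.3 the index $H$ is arbitrary. We first collect some elementary facts.

Under $P_{h+h'}$ the shifted path $X^h=X(h+\cdot)-X(h)$ has law $P_{h'}$. So an estimator which is {\it equivariant}, meaning $T(X^h)=T(X)-h$, has the same error law under all $P_h$. Both (\ref{Tl}) and (\ref{Tstar}) are equivariant. Reflection $u\mapsto-u$ preserves $P_0$, and $X(u)/g(u)\to-\frac12$ almost surely as $|u|\to\infty$.

Define $Q_r$ by $dQ_r/dP_0=\exp\{\frac12X(r)+\frac18g(r)\}$. By the Cameron--Martin formula, $Q_r$ is the law of
\begin{equation}\label{Q}
u\;\mapsto\;B(u)-\tfrac14\,g(u)-\tfrac14\,g(u-r)+\tfrac14\,g(r)\;,
\end{equation}
whose value at $r$ is $B(r)$. The infimum in (\ref{psi}) is unchanged if $a$ ranges over $\bbr$. Therefore
\begin{equation}\label{m}
\psi_\ell(r)=E_0\,m(r,X(r))\;,\quad\mbox{where}\quad m(r,s)=e^{s/2}\mu_\ell(r,s)=\inf_{a\in\bbr}\{\ell(a)+e^s\,\ell(r-a)\}\;.
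\end{equation}
The function $m$ is nondecreasing in both arguments. Since $\ell$ is monotone,
\begin{equation}\label{min}
\mu_\ell(r,s)\;\ge\;\min\{\,e^{-s/2}\ell(a)\,,\;e^{s/2}\ell(r-a)\,\}\qquad\mbox{for every }a\;.
\end{equation}
By (\ref{m}), the risks of any estimator at $0$ and $r$ add up to at least $\psi_\ell(r)$. Taking $a=r/2$ in (\ref{min}) we get
\begin{equation}\label{twopoint}
2\,R(\ell)\;\ge\;\psi_\ell(r)\;\ge\;\ell(r/2)\,E_0\min(1,e^{X(r)})\;=\;2\,\ell(r/2)\,\ol\Phi(r^H/2)\;.
\end{equation}

{\bf 2.1 Lemma: } Let $\ell\not\equiv0$, and assume $\ell(x)\le e^{\kappa g(x)}$ for some $\kappa<\frac12$ and all large $x$. Then $T_\ell$ is almost surely finite, and for every $a>0$
$$
\tau_{T_\ell}(a)\;\le\;2\,P_0\big(A_+(a)\ge\ell(a)\big)\;.
$$

{\bf Proof: } Write $A_+(a)=\sup_ve^{X(v)}\ell(v-a)$ and $A_-(a)=\sup_ve^{X(v)}\ell(a-v)$. By left-continuity of $\ell$, the suprema may be taken over rational $v$. Almost surely, both functions are finite and positive, $A_+$ decreases to $0$ as $a\to\infty$, and $A_-$ is nondecreasing with limit $0$ at $-\infty$. The set in (\ref{Tl}) is thus a half-line, and $T_\ell$ is finite and measurable.

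The choice $v=0$ shows that $A_-(a)\ge\ell(a)$ and $A_+(-a)\ge\ell(a)$. If $T_\ell>a$, then $A_+(a)>A_-(a)\ge\ell(a)$. If $T_\ell<-a$, then $A_-(-a)\ge A_+(-a)\ge\ell(a)$. Reflection turns $A_-(-a)$ into $A_+(a)$, and equivariance concludes the proof. \halmos

The lower bound uses all pairs of parameters at once. The risk at each parameter is shared out among its partners by means of weights which depend on the data. Normalizing by an integral of likelihood ratios in this way is akin to the method of Siegmund and Yakir [SY~00] for scan statistics. Put
$$
I_r\;=\;\int_\bbr\exp\{B(v)-B(r)-\tfrac14\,g(v-r)\}\,dv\;.
$$

{\bf 2.2 Lemma: } For every loss function,
$$
R(\ell)\;\ge\;\int_0^\infty e^{-g(r)/8}\;E\inf_{0\le a\le r}\left\{\frac{e^{-B(r)/2}}{I_r}\,\ell(a)+\frac{e^{B(r)/2}}{I_0}\,\ell(r-a)\right\}dr\;.
$$

{\bf Proof: } 1) Define
$$
w(u,v)\;=\;\frac{\exp\{X(v)+\frac14g(v-u)\}}{\int_\bbr\exp\{X(v')+\frac14g(v'-u)\}\,dv'}\;.
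$$
The denominator is almost surely finite, $\int w(u,v)\,dv=1$, and $w(h+u,h+v)$ is $w(u,v)$ evaluated at $X^h$. Inserting the path (\ref{Q}) gives $w(0,r)=1/I_r$ and $w(r,0)=1/I_0$.

2) For an estimator $T$ and $r>0$ put
$$
f(h,r)\;=\;E_h\big[w(h,h+r)\,\ell(T-h)\big]+E_{h+r}\big[w(h+r,h)\,\ell(h+r-T)\big]\;.
$$
Write both terms as expectations under $P_h$, bound the integrand by its infimum over the value of $T$, and shift by $h$. This yields
$$
f(h,r)\;\ge\;E_0\inf_a\big\{w(0,r)\,\ell(a)+e^{X(r)}\,w(r,0)\,\ell(r-a)\big\}\;=:\;f_0(r)\;.
$$
Passing to $Q_r$ and using step 1), we see that $f_0(r)$ is the integrand in the assertion.

3) Integrate $f$ over $0\le h\le K$ and $0\le r\le L$, substituting $h'=h+r$ in the second term. As the weights integrate to at most $1$ in $r$,
$$
K\int_0^Lf_0(r)\,dr\;\le\;\int_0^{K+L}E_h\big[\ell(T-h)+\ell(h-T)\big]\,dh\;\le\;(K+L)\,\sup_hE_h\,\ell(|T-h|)\;.
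$$
Divide by $K$, and let first $K$ and then $L$ tend to $\infty$. \halmos

{\bf 2.3 Lemma: } Put $\lambda(r)=r^H$ if $H\ne\frac12$, and $\lambda(r)=\max(\sqrt r,\,r/8)$ if $H=\frac12$. For every loss function,
$$
R(\ell)\;\ge\;c\int_0^\infty e^{-g(r)/8}\int_{|s|\le\lambda(r)}\mu_\ell(r,s)\,\varphi_{g(r)}(s)\,ds\;dr\;.
$$

{\bf Proof: } The infimum in lemma 2.2 is at least $\mu_\ell(r,B(r))/\max(I_0,I_r)$. It is therefore enough to find $K=K(H)$ such that
\begin{equation}\label{tight}
P\big(I_0>K\mid B(r)=s\big)\le\tfrac14\qquad\mbox{for all }r>0,\;|s|\le\lambda(r)\;.
\end{equation}
Indeed, replacing $B$ by $B(r-\cdot)-B(r)$ turns $I_0$ into $I_r$ and $s$ into $-s$, so the same bound then holds for $I_r$.

Decompose $B(v)=\eta(v)+B(r)\,k(v)$, where $k(v)={\rm Cov}(B(v),B(r))/g(r)$ and $\eta$ is independent of $B(r)$. By Cauchy--Schwarz, $|k(v)|\le|v|^H/r^H$. For $H=\frac12$ we also have $|k(v)|\le|v|/r$. Hence $s\,k(v)\le|v|^H+\frac18g(v)$ whenever $|s|\le\lambda(r)$. Given $B(r)=s$, this implies
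$$
I_0\;\le\;\exp\Big\{\sup_v\big(\eta(v)-\tfrac1{16}g(v)\big)\Big\}\int_\bbr\exp\{|v|^H-\tfrac1{16}g(v)\}\,dv\;.
$$
Now $\eta$ is the average of $B$ and $\eta-B(r)k$, and the latter has the same law as $B$. So the supremum exceeds $y$ with probability at most $2P(\sup_v(B(v)-\frac1{16}g(v))>y)$. This does not depend on $r$ and tends to $0$ as $y\to\infty$, which proves (\ref{tight}). \halmos

{\bf 2.4 Proof of theorem 1.1: } Let $H=\frac12$ and $\ell\not\equiv0$.

1) For the upper bound we may assume $\Psi(\ell)<\infty$. Integrating the second inequality in (\ref{twopoint}) over $2x\le r\le2x+1$ shows that $\ell(x)\le e^{x/3}$ for large $x$. So lemma 2.1 applies.

Fix $t\ge0$ and let $\Omega_t$ be the event that $m(v,X(v))>t$ for some rational $v>0$. Suppose that $\ell(a)>t$ and $A_+(a)\ge\ell(a)$. Then $e^{X(v)}\ell(v-a)>t$ for some rational $v>a$, and by (\ref{min})
$$
m(v,X(v))\;\ge\;\min\{\ell(a),\,e^{X(v)}\ell(v-a)\}\;>\;t\;.
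$$
Thus $P_0(|T_\ell|>a)\le2P_0(\Omega_t)$ whenever $\ell(a)>t$. Since $\ell$ is left-continuous,
\begin{equation}\label{level}
P_0\big(\ell(|T_\ell|)>t\big)\;\le\;2\,P_0(\Omega_t)\;.
\end{equation}

2) Take a finite set of positive rationals, and let $V$ be its first point with $m(V,X(V))>t$, or $V=\infty$ if there is none. On $\{V<\infty\}$, monotonicity of $m$ gives $m(V+u,X(V+u))>t$ for each $u>0$ with $X(V+u)\ge X(V)$. By the Markov property, the set of these $u$ has conditional expected Lebesgue measure $\int_0^\infty\ol\Phi(\sqrt u/2)\,du=2$. Exhausting the rationals we obtain
$$
2\,P_0(\Omega_t)\;\le\;\int_0^\infty P_0\big(m(r,X(r))>t\big)\,dr\;.
$$
Insert this into (\ref{level}) and integrate over $t$. By (\ref{m}), the result is $E_0\,\ell(|T_\ell|)\le\Psi(\ell)$.

3) For the lower bound we may assume $R(\ell)<\infty$. By (\ref{twopoint}),
\begin{equation}\label{growth}
e^{-x/4}\,\ell(x)\;\le\;C\,\sqrt{1+x}\;R(\ell)\;,\qquad x\ge0\;.
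\end{equation}
The coordinates $a=\frac r2+2s$ and $b=\frac r2-2s$ satisfy
\begin{equation}\label{ab}
a+b=r\;,\qquad e^{-r/8-s/2}=e^{-a/4}\;,\qquad e^{-r/8+s/2}=e^{-b/4}\;.
\end{equation}
If $|s|\le r/4$, using this $a$ in (\ref{psi}) gives $e^{-r/8}\mu_\ell(r,s)\le e^{-a/4}\ell(a)+e^{-b/4}\ell(b)$. If $|s|>r/4$, one of the end points of $[0,r]$ gives $e^{-r/8}\mu_\ell(r,s)\le e^{-r/4}\ell(r)$. In both cases, (\ref{growth}) shows that
$$
e^{-r/8}\,\mu_\ell(r,s)\;\le\;C\,\sqrt{1+r}\;R(\ell)\;.
$$

4) Split the double integral $\Psi(\ell)$ according to whether $|s|\le r/8$ or not. The first part is at most $C\,R(\ell)$ by lemma 2.3. By step 3), the second part is at most
$$
C\,R(\ell)\int_0^\infty\sqrt{1+r}\;P\big(|Z|>\sqrt r/8\big)\,dr\;,
$$
and this integral is finite. \halmos

\section*{3. Proofs: one estimator for many loss functions}

In this section $H=\frac12$.

{\bf 3.1 Lemma: } Let $k\ge1$, and let $U\subset[k^2,(k+1)^2]$ be a Borel set of measure $|U|$. If $e^{-a/4}\ell(a)\ge y$ for all $a\in U$, then $R(\ell)\ge c\,y\,|U|^2/k$.

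{\bf Proof: } Use the coordinates (\ref{ab}), for which $dr\,ds=\frac12\,da\,db$. For $a,b\in U$, inequality (\ref{min}) gives $e^{-r/8}\mu_\ell(r,s)\ge y$. Moreover $2k^2\le r\le8k^2$ and $|s|=|a-b|/4\le k$, so $\varphi_r(s)\ge c/k$. Hence $\Psi(\ell)\ge c\,y\,|U|^2/k$, and theorem 1.1 applies. \halmos

{\bf 3.2 Proof of theorem 1.2: } 1) Suppose that $\tau_T(x)\le K\beta(x)$ for all $x\in\calx$. Fix an integer $k\ge1$ for which $Y=\calx\cap[k^2,(k+1)^2)$ has $j\ge1$ elements, and put $\ell=\sum_{y\in Y}e^{y/4}1_{(y,\infty)}$. By (\ref{beta}), the maximal risk of $T$ is at most $CKj/k$. On the other hand $e^{-a/4}\ell(a)\ge e^{-1/4}$ on $U=\bigcup_{y\in Y}(y,y+1)$. So $R(\ell)\ge c\,j^2/k$ by lemma 3.1. Thus $K\ge c\,j$, and therefore $K\ge c\,N(\calx)$.

2) For the converse put $\ell(a)=\max\{e^{y/4}:y\in\calx,\,y<a\}$, with $\max\emptyset=0$. Let $x\in\calx$ and $a>x$. Then $\ell(a)\ge e^{x/4}$, and
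$$
A_+(a)\;=\;\max_{y\in\calx}\;e^{y/4}\sup_{v>a+y}e^{X(v)}\;.
$$
The maximum is attained because the terms tend to $0$ as $y\to\infty$. Lemma 2.1 with $a\downarrow x$ gives
\begin{equation}\label{union}
\tau_{T_\ell}(x)\;\le\;2\sum_{y\in\calx}P_0\Big(\sup_{v\ge x+y}X(v)\ge\frac{x-y}4\Big)\;.
\end{equation}

3) Put $r=x+y$ and $s=(x-y)/4$. The supremum of Brownian motion with drift $-\frac12$ is standard exponential. So the probability in (\ref{union}) equals
$$
E_0\min(1,e^{X(r)-s})\;=\;e^{-r/8-s/2}\int_\bbr e^{-|u|/2}\,\varphi_r(s+u)\,du\;\le\;8\,e^{-x/4}\,\varphi_r(s)\;.
$$
Here we used $\varphi_r(s+u)\le\varphi_r(s)\,e^{|u|/4}$, which holds because $|s|\le r/4$. Since $(x-y)^2/(x+y)\ge(\sqrt x-\sqrt y)^2$, we arrive at
$$
\tau_{T_\ell}(x)\;\le\;C\,x^{-1/2}e^{-x/4}\sum_{y\in\calx}e^{-(\sqrt x-\sqrt y)^2/32}\;.
$$
Grouping the terms by the integer part of $\sqrt y$ bounds the sum by $C\,N(\calx)$. In view of (\ref{beta}) this finishes the proof. \halmos

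The exact constant rests on two known facts, which we state in our scaling. Let $W$ be standard Brownian motion. By Dufresne's identity [D~90], the variable $\int_0^\infty e^{W(u)-u/4}du$ has the law of $4/Z^2$. This law is stable of index $\frac12$, and $I_0$ is a sum of two independent copies. So $I_0$ has the law of $16/Z^2$, and
\begin{equation}\label{moment}
E\,I_0^{-1/2}\;=\;(8\pi)^{-1/2}\;.
\end{equation}
Next, let $D$ have the law of $4/Z^2$ and be independent of $W$, and put $\Lambda(u)=\int_0^ue^{W(v)+v/4}dv$. Matsumoto and Yor [MY~01] proved that
\begin{equation}\label{MY}
u\;\mapsto\;W(u)+u/4-2\log\big(1+\Lambda(u)/D\big)\;,\qquad u\ge0\;,
\end{equation}
is a Brownian motion with drift $-\frac14$. The exponential of (\ref{MY}) has integral $D$ over $[0,\infty)$.

{\bf 3.3 Lemma: } We have $e^{x/4}\,\tau_{T^*}(x)\to2/\pi$ as $x\to\infty$.

{\bf Proof: } Work under $P_0$. Reflection changes the sign of $T^*$, so it suffices to prove $\sqrt y\,P_0(M_+>yM_-)\to1/\pi$ as $y=e^{x/2}\to\infty$.

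Represent $(X(u)+u/4)_{u\ge0}$ by (\ref{MY}), with $(W,D)$ independent of $(X(u))_{u\le0}$. Put $L_\pm=\int_{-\infty}^0e^{X(u)\pm u/4}du$. Then $M_+=L_++D$ and $M_-=V(D)$, where
$$
V(z)\;=\;L_-+\int_0^\infty\frac{e^{W(u)-u/4}}{(1+\Lambda(u)/z)^2}\,du\;.
$$
The function $V$ is independent of $D$ and increases to a limit $V(\infty)$ with the law of $I_0$. Also $L_+\le L_-\le V(z)$, and $L_-$ has the law of $4/Z^2$. For $y>1$ and any $K>0$ it follows that
$$
\{D>y\,V(\infty)\}\;\subset\;\{M_+>yM_-\}\;\subset\;\{D>(y-1)V(K)\}\,\cup\,\{L_-<K/(y-1)\}\;.
$$
The last event has a probability which is exponentially small in $y$. We have $P(D>z)\le\sqrt{8/(\pi z)}$, with asymptotic equality as $z\to\infty$, and $E\,L_-^{-1/2}<\infty$. By dominated convergence, all limit points of $\sqrt y\,P_0(M_+>yM_-)$ lie between
$$
\sqrt{8/\pi}\;E\,V(\infty)^{-1/2}\qquad\mbox{and}\qquad\sqrt{8/\pi}\;E\,V(K)^{-1/2}\;.
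$$
Let $K\to\infty$ and use (\ref{moment}). \halmos

{\bf 3.4 Lemma: } We have $\liminf_{\alpha\uparrow1/4}\,(1-4\alpha)\,R(\ell_\alpha)\ge2/\pi$.

{\bf Proof: } By the inequality of arithmetic and geometric means, the infimum in lemma 2.2 is at least
$$
2\,e^{\alpha r/2}\,(I_0I_r)^{-1/2}\;-\;e^{-B(r)/2}/I_r\;-\;e^{B(r)/2}/I_0\;.
$$
The two subtracted terms have the same law, by the reflection used after (\ref{tight}). Each contributes $\int_0^\infty E_0\,w(0,r)\,dr\le1$ to the integral. Hence
$$
R(\ell_\alpha)\;\ge\;2\int_0^\infty e^{-(1-4\alpha)r/8}\;E\,(I_0I_r)^{-1/2}\,dr\;-\;2\;.
$$
Restrict the integrals $I_0$ and $I_r$ to $|v|\le r/2$ and $|v-r|\le r/2$ respectively. This makes them independent, and changes them by amounts which tend to $0$ in probability as $r\to\infty$. So $(I_0,I_r)$ converges in law to a pair of independent copies of $I_0$. Fatou's lemma and (\ref{moment}) give $\liminf_rE(I_0I_r)^{-1/2}\ge1/(8\pi)$, and the assertion follows. \halmos

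{\bf 3.5 Proof of theorem 1.3: } 1) For every estimator $T$,
$$
R(\ell_\alpha)\;\le\;\sup_hE_h\,\ell_\alpha(|T-h|)\;\le\;\int_0^\infty\alpha\,e^{\alpha x}\,\tau_T(x)\,dx\;.
$$
Multiplied by $1-4\alpha$, the right side has upper limit at most $\limsup_xe^{x/4}\tau_T(x)$ as $\alpha\uparrow\frac14$. Parts a) and b) now follow from lemmas 3.3 and 3.4.

2) By lemma 3.3, $\tau_{T^*}(x)\le Ce^{-x/4}$ for all $x\ge0$. Thus $E_0|T^*|^p\le C\,4^p\,\Gamma(p+1)$ for all $p>0$, which gives the upper bounds in c).

3) For $p\ge1$ apply lemma 3.1 to the loss $x^p$, with $k=2\sqrt p$ and $U=[4p,\,4p+\sqrt p\,]$. On $U$ we have $e^{-a/4}a^p\ge e^{-1/32}(4p/e)^p$. By Stirling's formula,
$$
\Psi(x^p)\;\ge\;R(x^p)\;\ge\;c\,\sqrt p\;(4p/e)^p\;\ge\;c\,4^p\,\Gamma(p+1)\;.
$$
For $p<1$ the choice $k=1$, $U=[1,2]$ leads to the same final bound. An infimum of a sum is at least the sum of the infima, so $\Psi(\ell)\ge\int\Psi(x^p)\,\nu(dp)$. Theorem 1.1 completes the proof. \halmos

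{\bf 3.6 Remark: } Pitman's estimator $u^*=\int ue^{X(u)}du/\int e^{X(u)}du$ satisfies $\tau_{u^*}(x)\ge e^{-x/8-o(x)}$. To see this, fix $0<\varepsilon<\frac12$ and modify $P_0$ by changing the drift of $X$ on $[0,r]$ from $-\frac12$ to $\varepsilon$. Under the new law, $\widetilde B=B(r+\cdot)-B(r)$ satisfies
$$
|u^*-r|\;\le\;\int_\bbr|v|\,e^{\widetilde B(v)-\varepsilon|v|}\,dv\;\Big/\int_0^\infty e^{\widetilde B(v)-v/2}\,dv\;.
$$
The law of the right side does not depend on $r$, so $u^*>r-K$ with probability at least $\frac34$ for some $K=K(\varepsilon)$. The density of $P_0$ with respect to the new law is $\exp\{-(\frac12+\varepsilon)B(r)-\frac12(\frac12+\varepsilon)^2r\}$. Hence $P_0(u^*>r-K)\ge\frac12\exp\{-\sqrt r-\frac12(\frac12+\varepsilon)^2r\}$, and $\varepsilon$ is arbitrary.

\section*{4. Proofs: fractional experiments, and the diffusion}

Again $0<H<1$. The following estimate is of a standard type in the theory of Gaussian extremes [P~96]; we include its short proof.

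{\bf 4.1 Lemma: } For $r\ge1$ and $0\le z\le r^H$,
$$
P\Big(\max_{r\le v\le r+1}B(v)/v^H\ge z\Big)\;\le\;C\,\ol\Phi(z)\;.
$$

{\bf Proof: } On $[r,r+1]$ the process $Y(v)=B(v)/v^H$ has variance $1$ and nonnegative correlations, and $\|Y(v)-Y(v')\|_2\le2|v-v'|^H/r^H$. Write $Y(v)=k(v)Y(r)+\eta(v)$ with $0\le k\le1$ and $\eta$ independent of $Y(r)$. Then $\eta(r)=0$, and the increments of $\eta$ obey the same bound. By the inequalities of Sudakov--Fernique and Borell, the nonnegative variable $M=r^H\max\eta$ satisfies $Ee^{2M}\le C$.

As $\max Y\le Y(r)^++M/r^H$, the probability in question is at most $2E\,\ol\Phi(z-M/r^H)$. The normal hazard rate is at most $z+1$ on $(-\infty,z]$. Therefore
$$
\ol\Phi(z-M/r^H)\;\le\;\ol\Phi(z)\,e^{(z+1)M/r^H}\;\le\;\ol\Phi(z)\,e^{2M}\;.
$$
Taking expectations proves the lemma. \halmos

{\bf 4.2 Proof of theorem 1.4: } Let $x\ge1$ and $p=\frac12(2x)^H$, so that $\gamma(x)=p^2/2$. Elementary tail estimates give
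\begin{equation}\label{orders}
G(x)\asymp x^{1-2H}e^{-\gamma(x)}\;,\qquad\ol\Phi(p)\asymp x^{H-1}G(x)\;,\qquad\int_{2x}^\infty\ol\Phi(r^H/2)\,dr\asymp x^{-H}G(x)\;.
\end{equation}

1) Take $\ell=1_{(x,\infty)}$. By (\ref{twopoint}) with $r\downarrow2x$, we have $\beta(x)\ge\ol\Phi(p)$. For $r>2x$ we have $\mu_\ell(r,s)=e^{-|s|/2}$. So lemma 2.3, restricted to $|s|\le1$, gives
$$
\beta(x)\;\ge\;c\int_{2x}^\infty r^{-H}e^{-g(r)/8}\,dr\;\ge\;c\,x^{-H}G(x)\;.
$$
Conversely, lemma 2.1 with $a\downarrow x$ and then lemma 4.1 yield
$$
\beta(x)\;\le\;2P_0\Big(\max_{v\ge2x}X(v)\ge0\Big)\;\le\;C\sum_{k\ge0}\ol\Phi\big((2x+k)^H/2\big)\;\le\;C\,(x^{H-1}+x^{-H})\,G(x)\;.
$$
This proves a).

2) Take $\ell=e^\gamma$. Lemma 2.1 applies with $\kappa=2^{2H}/8<\frac12$. It bounds $\tau_{T_\ell}(x)$ by twice the $P_0$-probability that $X(x+y)\ge\gamma(x)-\gamma(y)$ for some $y\ge0$. With $q=\frac12(2y)^H$ and $D=(x+y)^H$, this inequality reads
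$$
\frac{B(x+y)}{(x+y)^H}\;\ge\;z(y)\;:=\;\frac D2+\frac{p^2-q^2}{2D}\;=\;p+\frac{(D-p-q)(D-p+q)}{2D}\;.
$$
Since $p\le2^{H-1}D$, we have $z(y)\le D$ and $D-p+q\ge cD$. The function $t^H+(1-t)^H$ is strongly concave on $[0,1]$, with maximum $2^{1-H}$ at $t=\frac12$. Evaluating it at $t=x/(x+y)$ shows that $D-p-q\ge c\,(x-y)^2(x+y)^{H-2}$. Hence
$$
z(y)\;\ge\;p+\delta(y)\;,\qquad\delta(y)=c\,(x-y)^2(x+y)^{H-2}\;.
$$

3) Let $\delta_k$ be the minimum of $\delta$ on $[k,k+1]$. By lemma 4.1,
$$
\tau_{T_\ell}(x)\;\le\;C\sum_{k\ge0}\ol\Phi(p+\delta_k)\;\le\;C\,\ol\Phi(p)\sum_{k\ge0}e^{-p\,\delta_k}\;.
$$
For $k\le2x$ we have $p\,\delta_k\ge c\,x^{2H-2}\,{\rm dist}(x,[k,k+1])^2$, so these terms add up to at most $Cx^{1-H}$. For $k>2x$ we have $p\,\delta_k\ge c\,k^H$, so the remaining terms add up to at most $C$. Now b) follows from (\ref{orders}).

4) For large $n$ consider the loss $\ell_n(a)=e^{\gamma(\min(a,4n))}1_{\{a>n\}}$. Let $3n\le r\le4n$ and $|s|\le r^H$. The function $a\mapsto\gamma(a)-\gamma(r-a)$ vanishes at $r/2$, and its derivative on $(n,r-n)$ is of order $n^{2H-1}$. So it takes the value $s$ at a point $a\in(n,r-n)$ with $|a-r/2|\le Cn^{1-H}$. Since $|\gamma''|\le Cn^{2H-2}$ on this interval, (\ref{min}) gives
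$$
\mu_{\ell_n}(r,s)\;\ge\;\exp\{\tfrac12\gamma(a)+\tfrac12\gamma(r-a)\}\;\ge\;c\,e^{\gamma(r/2)}\;=\;c\,e^{g(r)/8}\;.
$$
By lemma 2.3, $R(\ell_n)\ge c\,n$.

If an estimator satisfies $\tau_T(x)\le\varepsilon\,G(x)$ for all $x\ge n$, then by (\ref{orders}) its maximal risk under $\ell_n$ is at most
$$
\varepsilon\,e^{\gamma(n)}G(n)+\varepsilon\int_n^{4n}\gamma'(x)\,e^{\gamma(x)}\,G(x)\,dx\;\le\;C\,\varepsilon\,n\;.
$$
Thus $\varepsilon\ge c$, which is c). \halmos

{\bf 4.3 Proof of corollary 1.5: } We use Le Cam's theory of comparison of experiments, see [L~86] or [S~85].

1) Fix $K$. Let $\zeta,\zeta'$ be the periods belonging to $h,h'\in[-K,K]$. For $t\le n$ and large $n$, the numbers $t/\zeta$ and $t/\zeta'$ differ by $O(|h-h'|/n)$. They are separated by a jump of $S_0$ only for $t$ in a set of measure $O(|h-h'|)$. Elsewhere the Lipschitz condition applies. By Girsanov's formula, the Kullback--Leibler divergence of $P_{n,h}$ and $P_{n,h'}$ is at most
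$$
\frac1{2\inf\sigma^2}\int_0^n\big(S_0(t/\zeta)-S_0(t/\zeta')\big)^2\,dt\;=\;O(|h-h'|)\;,
$$
uniformly in large $n$. In $\cale_{1/2}$ the divergence is $\frac12|h-h'|$. So all these experiments are equicontinuous in total variation on $[-K,K]$.

The limiting likelihood ratios have mean $1$. Hence by [HK~10b, theorem 1.2] all finite subexperiments converge in Le Cam's distance. Approximating $[-K,K]$ by finite nets, we conclude that $\{P_{n,h}:|h|\le K\}$ converges to $\{P_h:|h|\le K\}$ in that distance.

2) Consequently the minimax risks over $[-K,K]$ converge for every bounded loss. Also, the laws of any estimator in $\cale_{1/2}$ can be matched asymptotically in total variation, uniformly on $[-K,K]$. A diagonal argument in $K$ gives the `if' part of b). The `only if' part is the asymptotic representation theorem [V~98, theorem 9.3].

3) Allow decisions in $[-\infty,\infty]$, and put $\ell(\infty)=\sup\ell$. This does not change minimax risks, because replacing an infinite decision by $0$ never increases the loss. As $\cale_{1/2}$ is dominated, its randomized decision rules form a weakly compact set, on which the risks for bounded continuous losses are continuous.

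Let $\ell_j\uparrow\ell$ be bounded and continuous, and let $t$ be the supremum over $j$ and $K$ of the minimax risks for $\ell_j$ on $[-K,K]$. The sets of rules whose $\ell_j$-risk is at most $t$ on $[-K,K]$ are compact, nonempty, and decreasing in $j$ and $K$. By monotone convergence, a rule in their intersection has $\ell$-risk at most $t$ everywhere. So $t=R(\ell)$. Together with step 2) this proves both assertions of a), the first by taking $\ell_j=\ell$. \halmos

\vskip0.5cm
{\Large\bf References}

[BSEV 97]\quad Bell, K., Steinberg, Y., Ephraim, Y., Van Trees, H.: Extended Ziv--Zakai lower bound for vector parameter estimation. IEEE Trans.\ Inform.\ Theory {\bf 43}, 624--637 (1997).

[B 83]\quad Birg\'e, L.: Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. Z.\ Wahrsch.\ Verw.\ Geb.\ {\bf 65}, 181--237 (1983).

[DKKN 18]\quad Dachian, S., Kordzakhia, N., Kutoyants, Y., Novikov, A.: Estimation of cusp location of stochastic processes: a survey. Statist.\ Inference Stoch.\ Proc.\ {\bf 21}, 345--362 (2018).

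[DLLO 16]\quad Devroye, L., Lerasle, M., Lugosi, G., Oliveira, R.: Sub-Gaussian mean estimators. Ann.\ Statist.\ {\bf 44}, 2695--2725 (2016).

[D 90]\quad Dufresne, D.: The distribution of a perpetuity, with applications to risk theory and pension funding. Scand.\ Actuarial J., 39--79 (1990).

[G 79]\quad Golubev, G.: Computation of efficiency of maximum-likelihood estimate when observing a discontinuous signal in white noise. Problems Inform.\ Transmission {\bf 15}, 61--69 (1979).

[H 02]\quad Hayashi, M.: Two non-regular extensions of the large deviation bound. arXiv:math/0212076 (2002).

[HK 10a]\quad H\"opfner, R., Kutoyants, Y.: Estimating discontinuous periodic signals in a time inhomogeneous diffusion. Statist.\ Inference Stoch.\ Proc.\ {\bf 13}, 193--230 (2010).

[HK 10b]\quad H\"opfner, R., Kutoyants, Y.: Estimating a periodicity parameter in the drift of a time inhomogeneous diffusion. arXiv:1010.5105 (2010).

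[HR 95]\quad Hu, I., Rukhin, A.: A lower bound for error probability in change-point estimation. Statistica Sinica {\bf 5}, 319--331 (1995).

[IH 81]\quad Ibragimov, I., Has'minskii, R.: Statistical estimation. Springer 1981.

[K 04]\quad Kutoyants, Y.: Statistical inference for ergodic diffusion processes. Springer 2004.

[L 73]\quad Le Cam, L.: Convergence of estimates under dimensionality restrictions. Ann.\ Statist.\ {\bf 1}, 38--53 (1973).

[L 86]\quad Le Cam, L.: Asymptotic methods in statistical decision theory. Springer 1986.

[MY 01]\quad Matsumoto, H., Yor, M.: A relationship between Brownian motions with opposite drifts via certain enlargements of the Brownian filtration. Osaka J.\ Math.\ {\bf 38}, 383--398 (2001).

[M 24]\quad Merhav, N.: Two new families of local asymptotically minimax lower bounds in parameter estimation. arXiv:2409.12491 (2024).

[NKL 14]\quad Novikov, A., Kordzakhia, N., Ling, T.: On moments of Pitman estimators: the case of fractional Brownian motion. Theory Probab.\ Appl.\ {\bf 58}, 601--614 (2014).

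[P 96]\quad Piterbarg, V.: Asymptotic methods in the theory of Gaussian processes and fields. AMS 1996.

[PS 98]\quad Puhalskii, A., Spokoiny, V.: On large-deviation efficiency in statistical inference. Bernoulli {\bf 4}, 203--272 (1998).

[RS 95]\quad Rubin, H., Song, K.: Exact computation of the asymptotic efficiency of maximum likelihood estimators of a discontinuous signal in a Gaussian white noise. Ann.\ Statist.\ {\bf 23}, 732--739 (1995).

[S 88]\quad Siegmund, D.: Confidence sets in change-point problems. Internat.\ Statist.\ Review {\bf 56}, 31--48 (1988).

[SY 00]\quad Siegmund, D., Yakir, B.: Tail probabilities for the null distribution of scanning statistics. Bernoulli {\bf 6}, 191--213 (2000).

[S 85]\quad Strasser, H.: Mathematical theory of statistics. de Gruyter 1985.

[V 98]\quad van der Vaart, A.: Asymptotic statistics. Cambridge 1998.

[VFLR 20]\quad Verzelen, N., Fromont, M., Lerasle, M., Reynaud-Bouret, P.: Optimal change-point detection and localization. arXiv:2010.11470 (2020).

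[Y 87]\quad Yao, Y.-C.: Approximating the distribution of the maximum likelihood estimate of the change-point in a sequence of independent random variables. Ann.\ Statist.\ {\bf 15}, 1321--1328 (1987).

[ZZ 69]\quad Ziv, J., Zakai, M.: Some lower bounds on signal parameter estimation. IEEE Trans.\ Inform.\ Theory {\bf 15}, 386--391 (1969).

\end{document}
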